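# Richer Families of Finite-State Mean-Field Games Are Easier to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow map of a finite-state mean-field game returns the equilibrium value for a given time, initial distribution and terminal cost. Hofgard, Cohen and Laurière learn it from $n$ solved instances with squared error $O(n^{-1/(d+k+4)}\log n)$, where $d$ counts states and $k$ counts cost parameters. We ask how many extra samples it takes to let the terminal cost vary, when the learner sees that cost but knows neither the Hamiltonian nor the running cost. It takes fewer. Consider strongly monotone games with $d\ge6$ states whose running costs and optimal jump rates are $C^{1,1}$. If the terminal cost varies in $k\ge1$ independent directions, the optimal rate in the worst case over such families is, up to logarithms,
$$n^{-\min\{4/(d-k-1),\;5/(d-1)\}}.$$
A single terminal cost can force the rate $n^{-4/(d-2)}$. We also determine the metric entropy of the flow maps and the rate under Gaussian noise, for every integer smoothness of at least two. The terminal costs may range over an infinite-dimensional set.

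## 1. Introduction

A finite-state mean-field game (MFG) describes a large population of players, each of whom controls a Markov chain on $d$ states [2, 3, 4]. Its equilibrium must be recomputed whenever the initial distribution $\eta$ or the terminal cost $g$ changes. Hofgard, Cohen and Laurière [1] therefore proposed to learn the **flow map** $(t,\eta,g)\mapsto u^{\eta,g}(t)$ from solved instances. For terminal costs with $k$ parameters, they bound the squared error of a ReLU network by $O(n^{-1/(d+k+4)}\log n)$.

In that bound a cost parameter is as expensive as an additional state. We ask whether this expense is real. The members of the family share a Hamiltonian and a running cost, while the terminal cost is an input that the learner can see. We take the shared data to be unknown, and compare learning the whole family with learning one member.

**Main Contributions.** Let $s\ge2$ be the smoothness of the game; the setting of [1] has $s=2$. Suppose that the terminal cost varies in $k$ independent directions (Definition 2.2), and put
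$$a_k=\min\Big\{\frac{2s}{d-1-k},\ \frac{2s+1}{d-1}\Big\}\quad(1\le k\le d-1),\qquad a_0=a_1. \tag{1.1}$$
The following hold up to logarithmic factors.

- **Metric entropy:** The flow maps have $L^2$ entropy at most $\varepsilon^{-2/a_k}$.
- **Generalization error:** They can be learned with squared error $n^{-\min\{1,a_k\}}$ from exact labels and $n^{-a_k/(1+a_k)}$ from noisy labels.
- **Optimality:** The entropy and noisy exponents are attained by explicit families, and so is the exact-label exponent when $d\ge2s+2$.
- **Separation:** For $s=2$ and $d\ge7$, the $d$-parameter family of terminal costs in the quadratic benchmark of [1] is polynomially easier to learn than its member with parameter zero.

Thus each parameter after the first removes one dimension, until the total gain equals half a derivative.

The following heuristic explains (1.1). A perturbation of the game on scale $h$ has height $h^s$ and $h^{-(d-1)}$ degrees of freedom. The value depends on its integrals along equilibria. These typically cancel down to size $h^{s+1/2}$, which gives the second exponent. To escape cancellation, the perturbation must be nearly constant along equilibria. If these cross each point in $k$ independent directions, only $h^{-(d-1-k)}$ degrees of freedom remain, which gives the first exponent.

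**Operator Learning.** General Lipschitz operators on infinite-dimensional sets admit no algebraic learning or approximation rates [5, 6, 7]. Holomorphic operators do [8]; see [9] for a survey. Closest to our formulation, Taniguchi and Sonoda [10] learn the solution operator of an unknown parabolic equation from a known class. They control the error by the entropy of that class in a uniform norm. For our games, a uniform-norm covering leads to $2s/(d-1)$ in place of $a_k$. This exponent is strictly smaller for every $k$ and does not depend on the family.

**Related Work.** The neural methods of [11] solve the master equation for fixed costs. A revised version of [1] also parametrizes the running costs, with the same rate as above. Liao, Fang, Yang and Tarokh [12] prove minimax rates for inverse MFGs with linearly parametrized rewards, and Thöni et al. [13] calibrate finite-state MFGs numerically. Minimax rates for estimating a vector field from trajectories appear in [14, 15]. Our loss concerns the solutions instead of the field. We know of no earlier result in which the exponent for learning an MFG improves with the size of the family.

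The gain of half a derivative is classical for X-ray transforms [16] and velocity averages [17], and it governs rates in statistical tomography [18]. Here the curves form only a partial family, may slow down or stop, and depend on the unknown function. Our main estimate counts closed chains of equilibrium arcs. It borrows from Córdoba's count of tube overlaps [19] and Christ's iteration along curves [20]. All of its geometric input comes from the Lasry–Lions identity [2].

**Organization.** Section 2 defines the games and sampling designs, and Section 3 gives the estimators. Section 4 states the results, and Section 5 applies them to examples. The proofs are in Appendix A.

## 2. Background

Fix integers $d\ge3$ and $s\ge2$, a horizon $T>0$, and a bound $R\ge1$. Positive constants $c,C$ depend only on these four numbers. Let $\mathcal P$ be the probability simplex in $\mathbb R^d$, let $E=\mathbf 1^\perp$, and let $P$ be the orthogonal projection onto $E$. We write $m=d-1$ for the dimension of $E$, and $|\cdot|$ for Euclidean norms.

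### 2.1. Finite-State MFGs

Collect the Hamiltonians of the $d$ states into a vector $H(u)\in\mathbb R^d$. It depends only on the differences $u_y-u_x$, so $H(u)=H(Pu)$. The Jacobian $DH(u)$ is the matrix of optimal jump rates. With running cost $F$, the MFG system of [1] reads
$$-\dot u=H(u)+F(\mu),\qquad \dot\mu=DH(u)^{\top}\mu,\qquad \mu(0)=\eta,\quad u(T)=g(\mu(T)). \tag{2.1}$$
Identifying $\mu$ with $P\mu$, we regard both $H$ and $F$ as functions on $E$. A map $\phi:\mathcal P\to\mathbb R^d$ is called *strongly monotone* if $\langle\phi(\mu)-\phi(\mu'),\mu-\mu'\rangle\ge R^{-1}|\mu-\mu'|^2$.

Bounded jump rates allow strong concavity of $H$ only on a bounded range of value differences. We use the range $\mathcal U=\{u:\max_xu_x-\min_xu_x\le4\}$. The number $4$ only fixes the unit of cost.

**Assumption 2.1.** The game $\theta=(H,F)$ belongs to the class $\Theta$ defined by the following conditions.

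1. $\|H\|_{W^{s+1,\infty}(E)}\le R$ and $\|F\|_{W^{s,\infty}(E)}\le R$.
2. On $\mathcal U$, we have $\partial_yH_x\ge0$ for $y\ne x$, and $D^2H_x\preceq-R^{-1}P$.
3. $F$ is strongly monotone.
4. If $u\in\mathcal U$, $\mu\in\mathcal P$ and $u_x-u_y=4$, then $H_x(u)+F_x(\mu)<H_y(u)+F_y(\mu)$.

The last condition keeps the value function in $\mathcal U$. In examples we specify $H$ on $\mathcal U$ and $F$ on $\mathcal P$, and cut them off smoothly outside.

**Assumption 2.2.** The terminal cost belongs to the set $\mathcal G$ of strongly monotone, $R$-Lipschitz maps $g:\mathcal P\to\mathcal U$ with $|g|\le R$.

We give $\mathcal G$ the uniform topology. Compared with [1], we strengthen monotonicity to strong monotonicity, but we require neither differentiability nor a parametrization of $g$. System (2.1) is well posed by Lemma A.1.

### 2.2. Flow Maps and Sampling Designs

**Definition 2.1.** For an input $X=(t,\eta,g)\in[0,T]\times\mathcal P\times\mathcal G$, the **flow map** of $\theta$ is $\Phi_\theta(X)=u(t)$, where $(u,\mu)$ solves (2.1). We write $\mathcal F=\{\Phi_\theta:\theta\in\Theta\}$.

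A *design* is a probability law $\rho$ for $X$. The next definition counts the directions in which the terminal cost varies.

**Definition 2.2.** A design has **spread** $k\in\{1,\dots,d-1\}$ if $\eta$ and $g$ are independent, $\eta$ has a density bounded by $R$, and
$$\mathbb P\big(|Pg(\mu)-p|\le\delta\big)\le R\,\delta^k\qquad\text{for all }\mu\in\mathcal P,\ p\in E,\ \delta>0 .$$
By convention, every design has spread $0$.

Spread $k$ implies every smaller spread. For suitable $R$, the displayed condition holds if $g=g_\kappa$, the parameter $\kappa\in\mathbb R^k$ has a bounded density, and $|Pg_\kappa(\mu)-Pg_{\kappa'}(\mu)|\ge c|\kappa-\kappa'|$ for all $\mu$. The law of $t$ is unrestricted, so time grids are allowed.

## 3. Learning Flow Maps of Unknown MFGs

**Sampling method.** The learner knows $\Theta$ and $\rho$. It receives independent inputs $X_1,\dots,X_n\sim\rho$ with labels $Y_i$. *Exact* labels are $Y_i=\Phi_\theta(X_i)$. *Noisy* labels carry independent standard Gaussian errors in $\mathbb R^d$. We write $\mathfrak R_n^{\rm exact}(\rho)$ and $\mathfrak R_n^{\rm noisy}(\rho)$ for the corresponding values of
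$$\inf_{\widehat\Psi}\ \sup_{\theta\in\Theta}\ \mathbb E\|\widehat\Psi-\Phi_\theta\|^2_{L^2(\rho)} .$$
To cover labels computed by Picard iteration, we also allow arbitrary errors with a known bound $|Y_i-\Phi_\theta(X_i)|\le\varepsilon_{\rm sol}$.

**Hypothesis classes.** Theorem 4.1 below supplies a constant $C_0$ and finite sets $\mathcal N(\varepsilon,B)\subset\mathcal F$. Each flow map is within about $B$ of a member of $\mathcal N(\varepsilon,B)$, except on inputs of probability at most $\varepsilon^2/B^2$. We take $C_0\ge2\sup_{\theta,X}|\Phi_\theta(X)|$.

**Training method.** For noisy labels we use least squares over an $L^2(\rho)$-net. To exploit accurate labels, we fit one flow map at each accuracy and combine the fits by Lepski's intersection rule [21].

> **Algorithm 1** (design of spread $k$).
>
> 1. Set $\varepsilon=n^{-\min\{1,a_k\}/2}$, $\ell=1+\log(1/\varepsilon)$ and $J=\lfloor\log_2(1/\varepsilon)\rfloor$.
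> 2. For $j=0,\dots,J$, set $\beta_j=C_0\ell^22^{-j}$. Choose $\Psi_j\in\mathcal N(\varepsilon,2^{-j})$ to minimize the number of $i$ with $|\Psi_j(X_i)-Y_i|>\beta_j+\varepsilon_{\rm sol}$.
> 3. At a new input $X$, let $\mathcal B_j$ be the closed ball with centre $\Psi_j(X)$ and radius $\beta_j+2\varepsilon_{\rm sol}$. Return $\Psi_j(X)$ for the largest $j$ such that $\mathcal B_0\cap\dots\cap\mathcal B_j\ne\emptyset$.

These estimators establish sample complexity. We do not claim that they are computationally efficient.

## 4. Theoretical Guarantees

The upper bounds rest on a covering theorem.

**Theorem 4.1.** *Let $\rho$ have spread $k$. Let $0<\varepsilon\le1$ and $\ell=1+\log(1/\varepsilon)$.*

1. *In $L^2(\rho)$, the class $\mathcal F$ contains a $C_0\ell^2\varepsilon$-net of log-cardinality at most $C\ell^6\varepsilon^{-2/a_k}$.*
2. *For each $B\in[\varepsilon,1]$ there is a set $\mathcal N(\varepsilon,B)\subset\mathcal F$ with*
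$$\log|\mathcal N(\varepsilon,B)|\le C\ell^6B^{-2}\max\{1,\varepsilon^{2-2/a_k}\}$$
*such that every $\Phi\in\mathcal F$ satisfies $\rho(|\Phi-\Psi|>C_0\ell^2B)\le\varepsilon^2/B^2$ for some $\Psi\in\mathcal N(\varepsilon,B)$.*

**Corollary 4.2.** *Let $\rho$ have spread $k$, and let $n\ge2$. For every $\theta\in\Theta$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat\Psi-\Phi_\theta\|^2_{L^2(\rho)}\le Cn^{-\min\{1,a_k\}}\log^{11}n+C\varepsilon_{\rm sol}^2 .$$
*Moreover, $\mathfrak R_n^{\rm noisy}(\rho)\le Cn^{-a_k/(1+a_k)}\log^6n$.*

Example 2 in Section 5 defines designs $\rho_0,\dots,\rho_{d-1}$. The design $\rho_k$ has $k$ cost parameters and spread $k$. In particular, $\rho_0$ uses the single terminal cost $g(\mu)=\mu$.

**Theorem 4.3.** *Let $R\ge R_0(d,s,T)$, and assume one of the following.*

- *(a) $\rho$ has spread $k\ge\max\{2,\frac{d-1}{2s+1}\}$, and $t$ is uniform and independent of $(\eta,g)$.*
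- *(b) $\rho=\rho_k$, and either $k\ge2$ or $d\ge2s+2$.*

*Then, for all large $n$,*
$$\mathfrak R_n^{\rm exact}(\rho)\ge c\,n^{-a_k}\log^{-C}n,\qquad \mathfrak R_n^{\rm noisy}(\rho)\ge c\,n^{-a_k/(1+a_k)}\log^{-C}n .$$
*For all small $\varepsilon$, the class $\mathcal F$ contains an $\varepsilon$-separated subset of $L^2(\rho)$ with log-cardinality at least $c\,\varepsilon^{-2/a_k}\log^{-C}(1/\varepsilon)$. The packing bound and the noisy bound also hold for the centred values $P\Phi_\theta$, which are the part of the value that enters the controls.*

Write $\approx$ for equality up to powers of $\log n$. Combining the two results gives the rates at the regularity used in [1].

**Corollary 4.4.** *Let $s=2$, $d\ge6$ and $R\ge R_0$. For $1\le k\le d-1$,*
$$\mathfrak R_n^{\rm exact}(\rho_k)\approx n^{-\min\{\frac4{d-k-1},\,\frac5{d-1}\}},\qquad \mathfrak R_n^{\rm noisy}(\rho_k)\approx n^{-\min\{\frac4{d-k+3},\,\frac5{d+4}\}} .$$
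*No design of spread $k$ has a worse exponent. The design $\rho_0$ has the same exponents as $\rho_1$.*

**Remark 4.1.** The learner must see $g$ itself. If it saw only a parameter $\kappa$, the family $g_\kappa(\mu)=\mu+\phi(\kappa)\mathbf 1$ would force it to learn an arbitrary Lipschitz function $\phi$ of $k$ variables. Also, the gain concerns the error averaged over the family. It does not transfer to a prescribed member, because the exact-label lower bound holds for any law of the training inputs.

**Remark 4.2.** When $d\le2s+1$ we have $a_k>1$. For a fixed design as in Theorem 4.3, we then place the exact-label exponent only between $1$ and $a_k$.

Uniformly over designs of spread $k$, the exponent $1$ is correct. Modify $\rho_k$ so that $t=0$ with probability $1/n$ and $t=T$ otherwise. The running costs $F$ and $F+\mathbf 1$ then give identical data with probability at least $1/4$, while their flow maps are at squared distance $dT^2/n$.

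## 5. Examples

**Example 1: The Quadratic Benchmark.** The quadratic model of [1] has
$$H_x(u)=\sum_y\Big(2(u_y-u_x)-\tfrac1{16}(u_y-u_x)^2\Big),\qquad F(\mu)=\mu,\qquad g_\kappa(\mu)=\mu+\kappa,$$
with $\kappa\in[0,1]^d$. On $\mathcal U$, the rates lie in $[\frac32,\frac52]$ and $D^2H_x\preceq-P/8$. If $u_x-u_y=4$, then $H_y-H_x\ge7d$. Hence this game lies in $\Theta$ for large $R$.

Sample $(t,\eta,\kappa)$ uniformly. Since $P\kappa$ has a bounded density, the design has spread $d-1$, and Theorem 4.3(a) applies. For $s=2$ and $d\ge6$, the exact-label minimax rate over $\Theta$ is therefore $n^{-5/(d-1)}$. At $d=10$ the exponent is $5/9$, against $1/24$ in the bound of [1].

Freezing $\kappa=0$ gives the design $\rho_0$ and the rate $n^{-4/(d-2)}$, which is slower for every $d\ge7$.

The faster rate persists for $g=g_0+\kappa$, where $g_0$ is any random cost independent of $(t,\eta,\kappa)$ such that $g\in\mathcal G$. The law of $g_0$ may have infinite-dimensional support.

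**Example 2: Extremal Families.** For $1\le k\le d-1$, let $P_k$ be the orthogonal projection onto
$$E_k=\{p\in E:p_1=\dots=p_{k-1}=0\}.$$
Put $\mathbf e=(e_{d-1}-e_d)/\sqrt2\in E_k$ and $r_0=\exp(-(2d+1)T)/(12d)$. Fix a smooth nondecreasing function $\varphi\ge r_0/2$ with $\varphi(r)=r$ for $r\ge r_0$. Define
$$G(\mu)=P_k\mu+\big(\varphi(\langle\mu,\mathbf e\rangle)-\langle\mu,\mathbf e\rangle\big)\mathbf e,\qquad g_\kappa(\mu)=\mu+\sum_{x<k}\kappa_xe_x+\kappa_kG(\mu).$$
The first $k-1$ parameters penalize individual states. The last scales a congestion cost on the other states, modified so that it never vanishes. Let $\rho_k$ be the design with $(t,\eta,\kappa)$ uniform on $[0,T]\times\mathcal P\times[0,1]^k$. Let $\rho_0$ be $\rho_1$ with $\kappa_1$ frozen at $0$.

The map $G$ is monotone and satisfies $r_0/2\le|G|\le\sqrt2$, so $g_\kappa\in\mathcal G$ for large $R$. The vectors $Pe_x$ with $x<k$ are linearly independent and orthogonal to $G(\mu)\in E_k$. Hence $\rho_k$ has spread $k$.

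For $s=2$ and $d=20$, the largest dimension tested in [1], the exact-label exponents are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 19 |
|---|---|---|---|---|---|---|
| Minimax exponent for $\rho_k$ | 4/18 | 4/18 | 4/17 | 4/16 | 5/19 | 5/19 |
| Exponent in the bound of [1] | 1/24 | 1/25 | 1/26 | 1/27 | 1/28 | 1/43 |

## 6. Conclusion

Varying a visible terminal cost sends equilibria through each state of the population in many directions. Fine features of the unknown game then average out, and the flow map can be learned from fewer samples. The exponent $a_k$ measures this effect exactly.

We leave open whether an efficient training method attains these rates, and what the rates are under monotonicity that is not strong. The exact-label exponent for a fixed design with $d\le2s+1$ also remains open.

## Appendix A. Technical Proofs

The upper-bound arguments for $k=1$ use no property of the design, so they also cover $k=0$. We reserve $t$ for the time in the input and use $r$ for running time.

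### A.1. Geometry of Equilibria

Fix $\theta\in\Theta$. Write the differential equations in (2.1) as $\dot z=V_\theta(z)$, with $z=(u,\mu)$. For $y=(y_1,y_2)\in\mathbb R^d\times E$,
$$DV_\theta(z)y=\Big(-DH\,y_1-DF\,y_2,\ \ DH^\top y_2+\sum_x\mu_xD^2H_x\,y_1\Big). \tag{A.1}$$
This depends on $y_1$ only through $Py_1$.

Let $[y,y']=\langle y_1,y_2'\rangle+\langle y_2,y_1'\rangle$, so that $\frac d{dr}\langle y_1,y_2\rangle=[\dot y,y]$ along any path. In $[DV_\theta y,y]$ the two terms containing $DH$ cancel. This gives the Lasry–Lions inequality
$$[DV_\theta(z)y,y]\le-R^{-1}\big(|Py_1|^2+|y_2|^2\big),\qquad z\in\mathcal U\times\mathcal P. \tag{A.2}$$

The reduced state $\zeta=(v,\mu)$, where $v=Pu$, solves an autonomous equation $\dot\zeta=\bar V(\zeta)$. The field $\bar V$ is $C^1$ and $C$-Lipschitz on the compact convex set $\mathcal Z=P\mathcal U\times\mathcal P$. Integrating (A.2) along segments gives
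$$[\bar V(\zeta)-\bar V(\zeta'),\zeta-\zeta']\le-R^{-1}|\zeta-\zeta'|^2\qquad\text{on }\mathcal Z. \tag{A.3}$$

We first record the standard well-posedness argument; compare [3, 4].

**Lemma A.1.** *For $(\eta,g)\in\mathcal P\times\mathcal G$, system (2.1) has exactly one solution with $\mu$ in $\mathcal P$. It satisfies $u\in\mathcal U$ and $|u|\le C$, and it depends continuously on $(\eta,g)$.*

*Proof.* Given a continuous path $\mu$ in $\mathcal P$, the backward equation has a unique solution, bounded by $C$. This solution lies in $\mathcal U$ at time $T$. By Assumption 2.1(4), any difference $u_x-u_y$ that reaches $4$ strictly decreases as time runs backward. Hence $u$ stays in $\mathcal U$.

It follows that $DH(u)$ is a rate matrix, so the forward equation returns a $C$-Lipschitz path in $\mathcal P$. Schauder's theorem gives a solution.

For two solutions, $\langle v-v',\mu-\mu'\rangle$ vanishes at time $0$ and is nonnegative at time $T$. By (A.3), $\zeta=\zeta'$, and hence $u=u'$. Continuity follows from uniqueness and the Arzelà–Ascoli theorem. ∎

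From now on, $\xi$ denotes one component of $\zeta$, either $v$ or $\mu$. Each statement holds for both choices.

**Lemma A.2.** *Let $\zeta,\zeta'$ solve $\dot\zeta=\bar V(\zeta)$ in $\mathcal Z$ on a subinterval of $[0,T]$. For $r_1<r_2$ in that interval,*
$$\|\zeta-\zeta'\|_\infty\le\frac{C}{r_2-r_1}\max_{i=1,2}|\xi(r_i)-\xi'(r_i)| .$$
*If both are equilibria with the same terminal cost, then $\|\zeta-\zeta'\|_\infty\le C|\xi(r)-\xi'(r)|$ for every $r$.*

*Proof.* Put $Y=\|\zeta-\zeta'\|_\infty$. Gronwall's inequality in both time directions gives $|\zeta-\zeta'|\ge cY$ throughout. The function $p=\langle v-v',\mu-\mu'\rangle$ satisfies $|p|\le Y|\xi-\xi'|$, and $\dot p\le-cY^2$ by (A.3). Integrating over $[r_1,r_2]$ proves the first claim.

For the second, the Lipschitz bound and strong monotonicity of $g$ give
$$Y|\xi(r)-\xi'(r)|\ge p(r)\ge p(T)\ge R^{-1}|\mu(T)-\mu'(T)|^2\ge cY^2 .\qquad∎$$

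Define the *speed* of the equilibrium with input $X$ by $\lambda(X)=|\dot\zeta(0)|\le C$. Let $\bar\zeta$ minimize $|\bar V|$ on $\mathcal Z$.

**Lemma A.3.** *Every equilibrium stays within distance $C\lambda$ of $\bar\zeta$. For $0<h\le1$ and $\delta\ge h$,*
$$\big|\{(r,r')\in[0,T]^2:|\xi(r)-\xi(r')|\le\delta\}\big|\le\frac{C\delta\log(2/h)}{h+\lambda}. \tag{A.4}$$

*Proof.* Since $\ddot\zeta=D\bar V\dot\zeta$, we have $c\lambda\le|\dot\zeta|\le C\lambda$ on $[0,T]$. By (A.3),
$$|\zeta-\bar\zeta|\le R|\bar V(\zeta)-\bar V(\bar\zeta)|\le2R|\dot\zeta|\le C\lambda .$$

Inequality (A.4) is trivial if $\lambda\le\delta$, so assume $\lambda>\delta$. By (A.2), the function $p=\langle\dot v,\dot\mu\rangle$ satisfies $\dot p\le-c\lambda^2$. Also $|p(r)-p(r')|\le C\lambda|\zeta(r)-\zeta(r')|$, because $\bar V$ is Lipschitz. Therefore
$$|\zeta(r+\sigma)-\zeta(r)|\ge c\lambda\sigma\qquad(\sigma>0).$$

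Apply Lemma A.2 to $\zeta$ and $\zeta(\cdot+\sigma)$. It shows that $\{r:|\xi(r+\sigma)-\xi(r)|\le\delta\}$ has diameter at most $C\delta/(\lambda\sigma)$. The measure in (A.4) is thus at most
$$2\int_0^T\min\{T,C\delta/(\lambda\sigma)\}\,d\sigma\le C(\delta/\lambda)\log(2/h).\qquad∎$$

The next lemma is where the spread enters.

**Lemma A.4.** *Let $\rho$ have spread $k\ge1$, and let $Q,Q'$ be closed sets of diameter at most $Ch$. Then*
$$\mathbb P(\xi(r)\in Q)\le Ch^m,\qquad \mathbb P\big(\xi(r)\in Q,\ \xi(r')\in Q'\big)\le Ch^m\Big(\frac h{h+|r-r'|}\Big)^k .$$

*Proof.* Fix $g$. By Lemma A.2, the set of $\eta$ with $\xi(r)\in Q$ has diameter at most $Ch$. Its conditional probability is therefore at most $Ch^m$. This proves the first bound, and also the second when $|r-r'|\le h$.

Otherwise put $\delta=h/|r-r'|$. If the event in the second bound is nonempty, fix one equilibrium $(v^*,\mu^*)$ in it. By Lemma A.2, every equilibrium in the event is within $C\delta$ of this one. Since $v(T)=Pg(\mu(T))$ and $g$ is Lipschitz, its terminal cost satisfies
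$$|Pg(\mu^*(T))-v^*(T)|\le C\delta .$$
This condition involves $g$ alone and has probability at most $C\delta^k$. Multiply by the conditional bound $Ch^m$. ∎

Let $0<h\le1$. Take finitely many cubes $Q_i$ of diameter at most $Ch$, with each point in at most $C$ of them. Let $\tau_i(X)$ be the time that $\xi$ spends in $Q_i$, and put $\Gamma=\mathbb E[\tau\tau^\top]$.

**Lemma A.5 (closed chains).** *Suppose that $k=1$ or that $\rho$ has spread $k\ge2$. For every input $X$,*
$$\tau(X)^\top\Gamma^{k-1}\tau(X)\le C\log^2(2/h)\,\frac{h^{m(k-1)+k}}{h+\lambda(X)} .$$

*Proof.* For $k=1$ this follows from (A.4) with $\delta=Ch$. For $k\ge2$, write $\Gamma=h^m\int_{-T}^T\Gamma_\sigma\,d\sigma$, where
$$\Gamma_\sigma(i,i')=h^{-m}\int\mathbb P\big(\xi(r)\in Q_i,\ \xi(r+\sigma)\in Q_{i'}\big)\,dr$$
and the integral is over $r$ with $r,r+\sigma\in[0,T]$.

These matrices have nonnegative entries. By Lemma A.4 and bounded overlap, their row and column sums are at most $C$, and their entries are at most $Ch^k(h+|\sigma|)^{-k}$. An entry vanishes unless $\operatorname{dist}(Q_i,Q_{i'})\le C|\sigma|$.

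Consider a product $K=\Gamma_{\sigma_1}\cdots\Gamma_{\sigma_{k-1}}$, and put $\delta=h+\max_j|\sigma_j|$. Bound the factor with the largest lag entrywise. Use row sums for the factors on its left and column sums for those on its right. This gives
$$K(i,i')\le Ch^k\delta^{-k}.$$
Moreover, $K(i,i')=0$ unless $\operatorname{diam}(Q_i\cup Q_{i'})\le C\delta$. By bounded overlap and (A.4),
$$\tau(X)^\top K\tau(X)\le Ch^k\delta^{-k}\cdot\frac{\delta\log(2/h)}{h+\lambda(X)} .$$
The claim follows because $\int_{[-T,T]^{k-1}}\delta^{1-k}\,d\sigma\le C\log(2/h)$. ∎

### A.2. Proof of the Covering Theorem

For a continuous path $y$ and an input $X=(t,\eta,g)$, define
$$|y|_X^2=|y(t)|^2+|y(T)|^2+\int_0^T|y|^2 .$$
This is the squared norm of $(y(t),y(T),y)$ in a fixed Hilbert space.

Let $z^{\theta_0}=(u,\mu)$ be the equilibrium of a game $\theta_0$ with input $X$. For any pair $\theta=(H,F)$, define the path
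$$w^{\theta_0}[\theta](r)=\Big(\int_r^T\big(H(u)+F(\mu)\big),\ \ \int_0^rDH(u)^\top\mu\Big).$$
It is linear in $\theta$. The next lemma shows that a change of the game acts only through these integrals. Subtracting the primitive of a perturbation, as we do in its proof, is a standard device in averaging theory.

**Lemma A.6.** *For $\theta,\theta'\in\Theta$ and every $X$, we have $|z^\theta-z^{\theta'}|_X\le C\,|w^\theta[\theta-\theta']|_X$.*

*Proof.* Put $w=w^\theta[\theta-\theta']$ and $y=z^\theta-z^{\theta'}-w$. Since $\dot w=(V_\theta-V_{\theta'})(z^\theta)$, we have $\dot y=M(y+w)$. Here $M(r)$ is the average of $DV_{\theta'}$ along the segment joining the two equilibria, so it satisfies (A.2).

Let $Y=\|y\|_\infty$ and $W=|w(T)|+\|w\|_{L^1}$. The boundary values are
$$y_2(0)=0,\qquad y_1(T)=g(\mu(T))-g(\mu'(T)),\qquad y_2(T)=\mu(T)-\mu'(T)-w_2(T).$$
Hence $\langle y_1,y_2\rangle(T)\ge-YW$ and $|y_1(T)|\le R(|y_2(T)|+W)$. Integrating $\frac d{dr}\langle y_1,y_2\rangle$ and using (A.2) gives $\|Py_1\|_{L^2}^2\le CYW$.

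By (A.1) and Gronwall's inequality, applied forward to $y_2$ and then backward to $y_1$,
$$\|y_2\|_\infty\le C(\|Py_1\|_{L^2}+W),\qquad\|y_1\|_\infty\le C(\|y_2\|_\infty+W).$$
Thus $Y\le C\sqrt{YW}+CW$. It follows that $Y\le CW\le C|w|_X$. ∎

For $0<q\le1$, we use the standard norm of the sum space $L^\infty+L^2$:
$$\|Z\|_{(q)}=\inf\big\{\|Z_1\|_{L^\infty(\rho)}+q^{-1/2}\|Z_2\|_{L^2(\rho)}:|Z|\le Z_1+Z_2\big\}.$$
It is monotone in $|Z|$ and equals the $L^2(\rho)$ norm when $q=1$. Moreover,
$$\rho\big(|Z|>\|Z\|_{(q)}\big)\le q,\qquad \|Z\|_{(q)}\le2q^{-1/p}\|Z\|_{L^p(\rho)}\quad(p\ge2). \tag{A.5}$$
The first bound follows from Chebyshev's inequality. For the second, split $|Z|$ at height $q^{-1/p}\|Z\|_{L^p}$.

We also use the dual Sudakov inequality [22]. If $\|\cdot\|$ is a seminorm on $\mathbb R^N$ and $\gamma$ is a standard Gaussian vector, then the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\gamma\|)^2/B^2)$ balls of $\|\cdot\|$-radius $B$.

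*Proof of Theorem 4.1.* Put $q=\varepsilon^2/B^2$. Let $\mathsf E=B^{-2}\max\{1,\varepsilon^{2-2/a_k}\}$ if $B>\varepsilon$, and $\mathsf E=\varepsilon^{-2/a_k}$ if $B=\varepsilon$. Define
$$D(\theta,\theta')=\big\|\,|z^\theta-z^{\theta'}|_X\big\|_{(q)},\qquad\|\theta\|_{\theta_0}=\big\|\,|w^{\theta_0}[\theta]|_X\big\|_{(q)} .$$
By (A.5), both parts follow once we partition $\Theta$ into $\exp(C\ell^6\mathsf E)$ sets of $D$-diameter at most $C\ell^2B$. In Steps 1–3 we fix $\theta_0\in\Theta$ and prove the following linear statement.

(∗) *The class $\Theta$ is covered by $\exp(C\ell^5\mathsf E)$ balls of $\|\cdot\|_{\theta_0}$-radius $C\ell^2B$.*

**Step 1: Scales and speeds.** The path $w^{\theta_0}[\theta]$ is a sum of at most $C$ terms of the form
$$L_Xf(r)=\int f(\xi(r'))\,\mathbf b(r')\,dr' ,$$
with the integral taken over $[0,r]$ or $[r,T]$. Here $f$ is one of $H_x$, $\partial_yH_x$, $F_x$, so $\|f\|_{W^{s,\infty}}\le C$. The curve $\xi$ and the bounded vector weight $\mathbf b$ depend only on $\theta_0$ and $X$. It suffices to cover each term separately.

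Expand $f$ in continuous, compactly supported wavelets with $s$ vanishing moments [23]. At each scale $h=1,\frac12,\frac14,\dots$ we obtain a block
$$\sum_i\alpha_i\psi_i,\qquad|\alpha_i|\le Ch^s,\qquad|\psi_i|\le1_{Q_i}.$$
The $Q_i$ are cubes of side comparable to $h$ with bounded overlap. Only $Ch^{-m}$ of them meet the bounded set in which $\xi$ moves. The blocks with $h<\varepsilon^{1/s}$ sum to at most $C\varepsilon$ uniformly, and we discard them.

At each remaining scale, let $A_X\alpha=L_X(\sum_i\alpha_i\psi_i)$. Split the inputs into the speed classes
$$\mathcal A=\{X:\Lambda\le h+\lambda(X)<2\Lambda\},\qquad\Lambda=h,2h,4h,\ldots,\quad\Lambda\le C .$$
There are at most $C\ell^2$ pairs $(h,\Lambda)$. By Lemma A.3, the equilibria in $\mathcal A$ meet only $C(\Lambda/h)^m$ cubes in total. On $\mathcal A$ we may set the other coefficients to zero. Then
$$|\alpha|^2\le C(\Lambda/h)^mh^{2s}\le\alpha_*^2,\qquad\text{where }\alpha_*^2:=C\Lambda h^{2s-m}.$$
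To prove (∗), it suffices to cover the functions $X\mapsto1_{\mathcal A}(X)A_X\alpha$, with $|\alpha|\le\alpha_*$, by $\exp(C\ell^3\mathsf E)$ balls of radius $CB$.

**Step 2: Spectral splitting.** Let $\Sigma=\mathbb E[A_X^*A_X]$ and $\nu=\varepsilon^2h^{m-2s}$. Let $\Pi$ be the spectral projection of $\Sigma$ onto $[\nu,\infty)$. Then
$$\mathbb E|A_X(I-\Pi)\alpha|_X^2\le\nu\alpha_*^2\le C\varepsilon^2 .$$
This part has $(q)$-norm at most $CB$ and may be discarded.

Since $|A_Xe_i|_X\le C\tau_i(X)$, we have $|\Sigma(i,i')|\le C\Gamma(i,i')$. For $j\in\{1,k\}$, the inequality $\Pi\preceq\nu^{1-j}\Sigma^{j-1}$ therefore gives
$$\|A_X\Pi\|_{\rm HS}^2\le\nu^{1-j}\operatorname{tr}(A_X\Sigma^{j-1}A_X^*)\le C\nu^{1-j}\,\tau(X)^\top\Gamma^{j-1}\tau(X).$$
Put $h_*=\varepsilon^{2/(2s+1)}$. Lemma A.5 yields
$$\alpha_*^2\sup_{X\in\mathcal A}\|A_X\Pi\|^2_{\rm HS}\le C\ell^2\varepsilon^2S_j(h),\qquad S_j(h):=h^{-m}(h/h_*)^{(2s+1)j}. \tag{A.6}$$

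Take $p=2+\log(1/q)\le C\ell$. Combine (A.5) with the Gaussian moment bound $(\mathbb E|A\gamma|^p)^{1/p}\le\sqrt p\,\|A\|_{\rm HS}$ and Fubini's theorem. This gives
$$\mathbb E_\gamma\big\|1_{\mathcal A}|A_X\Pi\gamma|_X\big\|_{(q)}\le C\sqrt\ell\,\sup_{X\in\mathcal A}\|A_X\Pi\|_{\rm HS}.$$
By the dual Sudakov inequality and (A.6), the required covering has log-cardinality at most
$$C\ell^3B^{-2}\varepsilon^2\min\{S_1(h),S_k(h)\}. \tag{A.7}$$

**Step 3: The exponent.** On $[\varepsilon^{1/s},h_*]$, the function $S_k$ is a power of $h$. Its values at the two endpoints are $\varepsilon^{-(m-k)/s}$ and $\varepsilon^{-2m/(2s+1)}$. The larger of these is $\varepsilon^{-2/a_k}$, so (A.7) is at most $C\ell^3\mathsf E$ on this range.

On $[h_*,1]$, the function $\varepsilon^2S_1(h)=h^{2s+1-m}$ is at most $\max\{1,\varepsilon^{2-2/a_k}\}$. This suffices when $B>\varepsilon$.

When $B=\varepsilon$ and $h\ge h_*$, we use a volume bound instead. The set to be covered has radius at most $C\varepsilon^{-C}$ in a space of dimension at most $Ch_*^{-m}\le C\varepsilon^{-2/a_k}$. Its log-covering number is at most $C\ell\mathsf E$. This proves (∗).

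**Step 4: From linear to nonlinear coverings.** Let $L(\theta,\theta')$ be the Lipschitz constant of $V_\theta-V_{\theta'}$ on $\mathcal Z$. Replacing the integration path $z^\theta$ by $z^{\theta_0}$ in Lemma A.6 gives
$$D(\theta,\theta')\le C_1\|\theta-\theta'\|_{\theta_0}+C_1L(\theta,\theta')\,D(\theta,\theta_0). \tag{A.8}$$
The fields $V_\theta$ are bounded in $W^{2,\infty}$, and hence precompact in $C^1(\mathcal Z)$. We can thus partition $\Theta$ into at most $C$ cells, on each of which $C_1L\le\frac12$.

Take a subset of a cell with $D$-diameter $\Delta$, and choose $\theta_0$ in it. By (∗) and (A.8), the subset splits into $\exp(C\ell^5\mathsf E)$ parts of diameter at most $C\ell^2B+\Delta/2$. The initial diameters are at most $C$. After $C\ell$ rounds of splitting, all diameters are at most $C\ell^2B$, and there are at most $\exp(C\ell^6\mathsf E)$ parts. ∎

### A.3. Proof of the Generalization Bounds

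*Proof of Corollary 4.2.* Write $\Phi=\Phi_\theta$. Both bounds use the following consequence of Jensen's inequality: if $\mathbb E\exp Z_\Psi\le1$ for each $\Psi$ in a finite set $\mathcal N$, then $\mathbb E\max_\Psi Z_\Psi\le\log|\mathcal N|$.

**Algorithm 1.** The choice of $\varepsilon$ gives $\max\{1,\varepsilon^{2-2/a_k}\}=n\varepsilon^2$. With $q_j=4^j\varepsilon^2$, Theorem 4.1 therefore gives $\log|\mathcal N(\varepsilon,2^{-j})|\le C\ell^6nq_j$.

Fix $j$. For $\Psi\in\mathcal N(\varepsilon,2^{-j})$, let $p_\Psi$ be the probability of the set $\{|\Psi-\Phi|>\beta_j+2\varepsilon_{\rm sol}\}$. Let $N_\Psi$ be the number of samples in that set. This count is binomial, so $\mathbb E\exp(np_\Psi/2-N_\Psi)\le1$.

Let $\Psi^*$ be the approximation to $\Phi$ from Theorem 4.1(2). The minimizing property of $\Psi_j$ gives
$$N_{\Psi_j}\le\#\{i:|\Psi^*(X_i)-\Phi(X_i)|>\beta_j\},$$
and the right side has mean at most $nq_j$. Hence $\mathbb E\,p_{\Psi_j}\le C\ell^6q_j$.

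At a new input we always have $\Phi(X)\in\mathcal B_0$. Suppose that $\Phi(X)\in\mathcal B_0\cap\dots\cap\mathcal B_j$. Then the selected ball has index at least $j$ and meets $\mathcal B_j$, so the error is at most $3(\beta_j+2\varepsilon_{\rm sol})$. Considering the first ball that misses $\Phi(X)$, we obtain
$$|\widehat\Psi(X)-\Phi(X)|^2\le C\varepsilon_{\rm sol}^2+C\beta_J^2+C\sum_{j=1}^J\beta_j^2\,1\{\Phi(X)\notin\mathcal B_j\}.$$
The expectation of the right side is at most $C\varepsilon_{\rm sol}^2+C\ell^{11}\varepsilon^2$.

**Noisy labels.** Let $\widehat\Psi$ minimize the empirical squared loss over the net of Theorem 4.1(1). Put $U_i(\Psi)=|Y_i-\Psi(X_i)|^2-|Y_i-\Phi(X_i)|^2$. Integrating out the noise and using the boundedness of $\mathcal F$ gives
$$\mathbb E\exp(-U_i(\Psi)/4)=\mathbb E\exp\big(-|\Psi-\Phi|^2(X_i)/8\big)\le\exp\big(-c\|\Psi-\Phi\|_{L^2(\rho)}^2\big).$$
Apply the maximal inequality to $Z_\Psi=cn\|\Psi-\Phi\|^2_{L^2(\rho)}-\frac14\sum_iU_i(\Psi)$. Comparing $\widehat\Psi$ with the net point nearest to $\Phi$, we get
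$$\mathbb E\|\widehat\Psi-\Phi\|^2_{L^2(\rho)}\le C\ell^4\varepsilon^2+C\ell^6\varepsilon^{-2/a_k}/n .$$
Take $\varepsilon^2=n^{-a_k/(1+a_k)}$. ∎

### A.4. Proofs of the Lower Bounds

We perturb the game $\theta^0$ given by
$$H^0(u)=-2d\,Pu-\tfrac1{16}|Pu|^2\,\mathbf 1,\qquad F^0(\mu)=\mu .$$
On $\mathcal U$, its rate from $x$ to $y$ is $2-(Pu)_y/8\in[\frac32,\frac52]$. Also $D^2H^0_x=-P/8$, and $H^0_y-H^0_x=8d$ when $u_x-u_y=4$. So $\theta^0$ satisfies Assumption 2.1 with a margin when $R_0$ is large. Its reduced equations are linear:
$$\dot\mu=-2d\,P\mu-v/8,\qquad\dot v=2d\,v-P\mu. \tag{A.9}$$

Let $\mu^0$ be its equilibrium flow, and put $\mathcal If(X)=\int_t^Tf(\mu^0(r))\,dr$. In this subsection $\ell=\log(2/h)$.

**Lemma A.7.** *Let $\rho$ be as in Theorem 4.3. There is $b\in\{s,s+\frac12\}$ such that, for every small $h$ and $\varepsilon=h^b$, there are functions $f_1,\dots,f_N$ with the following properties.*

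1. *For $\omega\in[-1,1]^N$, the function $f_\omega=\sum_i\omega_if_i$ satisfies $\|D^jf_\omega\|_\infty\le Ch^{s-j}$ for $0\le j\le s$, with $C$ independent of $R$.*
2. *The Gram matrix $\Sigma$ of the functions $\mathcal If_i$ in $L^2(\rho)$ has trace at most $C\ell^2\varepsilon^2$.*
3. *The matrix $\Sigma$ has $N'\ge c\ell^{-2}\varepsilon^{-2/a_k}$ eigenvalues that are at least $\nu:=c\,\varepsilon^{2+2/a_k}$.*

*Proof.* **Case A: $k\ge\max\{2,m/(2s+1)\}$.** Here $a_k=(2s+1)/m$, and we take $b=s+\frac12$. Let $f_i=h^s\phi_i$, where the $\phi_i\ge0$ form a smooth partition of unity on $\mathcal P$ subordinate to a grid of cubes at scale $h$. Then $N\le Ch^{-m}$, and property 1 holds.

Each equilibrium meets at most $C/h$ cubes, and $\sum_i\mathcal If_i=h^s(T-t)$. The Cauchy–Schwarz inequality gives $\operatorname{tr}\Sigma\ge ch^{2s+1}$.

Entrywise, $0\le\Sigma\le h^{2s}\Gamma$. By Lemma A.3, the event $\{\lambda\le\delta\}$ confines $\eta$ to a ball of radius $C\delta$, so it has probability at most $C\delta^m$. Since $m\ge2$, it follows that $\mathbb E\lambda^{-1}\le C$. Taking expectations in Lemma A.5, with $k$ replaced by $1$ and by $2$, gives
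$$\operatorname{tr}\Sigma\le C\ell^2h^{2s+1},\qquad\operatorname{tr}\Sigma^2\le C\ell^2h^{4s+m+2}.$$
The eigenvalues that are at least $\operatorname{tr}\Sigma/(2N)\ge ch^{2s+1+m}$ carry at least half of the trace. By the Cauchy–Schwarz inequality, their number is at least $(\operatorname{tr}\Sigma)^2/(4\operatorname{tr}\Sigma^2)\ge c\ell^{-2}h^{-m}$.

**Case B: the remaining designs.** Here $\rho=\rho_k$ with $k\le m/(2s+1)$. We treat $\rho_0$ as the case $k=1$ with $\kappa_1=0$. Then $a_k=2s/(m-k)$, and we take $b=s$.

We first show that if $\langle\eta,\mathbf e\rangle\ge1/(4d)$, then
$$P_k\mu^0(r)=y_1(r)\,P_k\eta\qquad\text{for a scalar function with }4dr_0\le y_1\le1. \tag{A.10}$$
Solve $\dot y_1=-2dy_1-y_2/8$ and $\dot y_2=2dy_2-y_1$ backward from the value $(1,1+\kappa_k)$ at time $T$. In backward time, both components stay positive, $y_1$ increases, and $y_1+y_2$ grows at exponential rate at most $2d+1$. After normalizing so that $y_1(0)=1$, we therefore have $4dr_0\le y_1\le1$.

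The pair $(P_k\mu,P_kv)=(y_1P_k\eta,\,y_2P_k\eta)$ solves the projection of (A.9) onto $E_k$. It also meets the projected terminal condition $P_kv=P_k\mu+\kappa_kG(\mu)$, because $\langle\mu(T),\mathbf e\rangle\ge r_0$. The map $G$ is monotone and depends only on $P_k\mu$. The projected problem is thus closed, and the uniqueness argument of Lemma A.1 applies to it. This proves (A.10).

The unit sphere of $E_k$ has dimension $m-k\ge1$. Inside its cap $\{\langle\cdot,\mathbf e\rangle>\frac12\}$, choose $N\ge ch^{k-m}$ disjointly supported smooth bumps $\psi_i$ at scale $h$. Take them with values in $[0,1]$, each equal to $1$ on a cap of radius $h$. Fix $\chi\in C_c^\infty(0,\infty)$ with $\chi=1$ on $[r_0,1]$, and set
$$f_i(\mu)=h^s\chi(|P_k\mu|)\,\psi_i\big(P_k\mu/|P_k\mu|\big).$$
Properties 1 and 2 follow from the disjointness of the supports.

Let $\Omega_i$ be the event that $|P_k\eta|\ge1/(2d)$ and $\psi_i(P_k\eta/|P_k\eta|)=1$. These events are disjoint. Each has probability at least $ch^{m-k}$, since $\mathcal P$ contains the ball of radius $1/d$ about its centre. On $\Omega_i$, (A.10) gives $\mathcal If_\omega=\omega_ih^s(T-t)$. Hence $\Sigma\succeq ch^{2s+m-k}I$, which gives property 3. ∎

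*Proof of Theorem 4.3.* By Lemma A.7(1), the games $(H^0,F^0+f_\omega\mathbf 1)$ and $(H^0,F^0+f_\omega\mathbf e)$ lie in $\Theta$ when $R_0$ is large and $h$ is small. Note also that $\nu N'\ge c\varepsilon^2/\ell^2$.

**Exact labels.** Use the running costs $F^0+f_\omega\mathbf 1$. They leave the equilibrium flow unchanged, and their flow maps are $\Phi_{\theta^0}+\mathbf 1\,\mathcal If_\omega$. We follow the integration by parts behind the van Trees inequality [24].

Give $\omega$ the prior density $p(\omega)=\prod_i\cos^2(\pi\omega_i/2)$ on $[-1,1]^N$. The score $S=-\nabla\log p$ satisfies $\mathbb E[SS^\top]=\pi^2I$ and $\mathbb E[\omega S^\top]=I$.

Fix the training inputs. The labels depend only on the projection of $\omega$ onto a subspace of dimension at most $n$. Let $\Pi$ project onto the orthogonal complement of that subspace. Let $\Delta=\omega-\mathbb E[\omega\mid(I-\Pi)\omega]$. Since the flow map is affine in $\omega$, the Bayes risk is at least $\mathbb E[\Delta^\top\Sigma\Delta]$.

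The integral of $\Pi\nabla p$ over each fibre of $I-\Pi$ vanishes, so $\mathbb E[\Delta(\Pi S)^\top]=\Pi$. Expanding $\mathbb E|\Sigma^{1/2}(\Delta-\pi^{-2}\Pi S)|^2\ge0$ gives
$$\mathbb E[\Delta^\top\Sigma\Delta]\ge\pi^{-2}\operatorname{tr}(\Sigma\Pi)\ge\pi^{-2}\nu(N'-n).$$
Choose $h$ so that $\varepsilon^{-2/a_k}=n\log^3n$. For large $n$ we have $N'\ge2n$, so the risk is at least $c\varepsilon^2/\ell^2\ge cn^{-a_k}\log^{-C}n$.

**Packing.** Now use the running costs $F^0+f_\omega\mathbf e$ with $\omega\in\{\pm1\}^N$. Denote their flow maps by $\Phi_\omega$ and their reduced equilibria by $(v^\omega,\mu^\omega)$. Let $\Pi'$ project onto the top $N'$ eigenvectors of $\Sigma$.

By Talagrand's inequality [25], a convex $1$-Lipschitz function of independent random signs deviates from its median by more than $x$ with probability at most $4\exp(-x^2/8)$. For fixed $\omega'$, the function $\omega\mapsto|\Pi'(\omega-\omega')|$ is of this kind and has second moment at least $N'$. It is therefore below $\sqrt{N'}/2$ with probability at most $C\exp(-cN')$.

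At least half of all sign vectors satisfy $\omega^\top\Sigma\omega\le2\operatorname{tr}\Sigma$. Among them, choose a maximal set $\Omega$ that is $\sqrt{N'}/2$-separated for $|\Pi'\cdot|$. Then $|\Omega|\ge c\exp(cN')$, and for distinct $\omega,\omega'\in\Omega$,
$$\|\mathcal If_\omega\|_{L^2(\rho)}\le C\ell\varepsilon,\qquad\|\mathcal I(f_\omega-f_{\omega'})\|_{L^2(\rho)}\ge c\varepsilon/\ell. \tag{A.11}$$
Since $t$ is uniform and independent of $(\eta,g)$, Lemma A.6 with $\theta=\theta^0$ gives
$$\|\Phi_\omega-\Phi_{\theta^0}\|_{L^2(\rho)}\le C\ell\varepsilon,\qquad\|\mu^\omega-\mu^0\|_{L^2(0,T)}\le Ch^s. \tag{A.12}$$

We next transfer the separation in (A.11) to the flow maps. The games $\omega$ and $\omega'$ have the same Hamiltonian, so the forward equation gives $\|\mu^\omega-\mu^{\omega'}\|_\infty\le C\|v^\omega-v^{\omega'}\|_{L^2}$. Subtracting the integrated backward equations and applying $P$, we obtain
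$$\Big|\int_r^T(f_\omega-f_{\omega'})(\mu^\omega)\Big|\le|v^\omega(r)-v^{\omega'}(r)|+C\|v^\omega-v^{\omega'}\|_{L^2}.$$
By (A.12), replacing $\mu^\omega$ with $\mu^0$ on the left costs at most $Ch^{2s-1}$. Since $s\ge2$, this is at most $Ch^{1/2}\varepsilon$. For small $h$, (A.11) therefore gives
$$\|P\Phi_\omega-P\Phi_{\omega'}\|_{L^2(\rho)}\ge c\varepsilon/\ell .$$
Together with $\log|\Omega|\ge c\ell^{-2}\varepsilon^{-2/a_k}$, this proves the packing bound.

**Noisy labels.** We use Fano's inequality in the following form [26]. Suppose that $|\Omega|\ge16$ targets are $2\delta$-separated, and that their data laws are within Kullback–Leibler divergence $\frac14\log|\Omega|$ of a common law. Then every estimator has risk at least $\delta^2/2$ for one of them.

By (A.12), the divergence of the data law for $\omega\in\Omega$ from that for $\theta^0$ is at most $Cn\ell^2\varepsilon^2$. Choose $h$ so that $\varepsilon^{2+2/a_k}=n^{-1}\log^{-5}n$. For large $n$ the divergence is below $\frac14\log|\Omega|$. The risk, for $P\Phi_\theta$ and hence for $\Phi_\theta$, is then at least $c\varepsilon^2/\ell^2\ge cn^{-a_k/(1+a_k)}\log^{-C}n$. ∎
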